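# A MESH-INDEPENDENT PERTURBATION THEOREM FOR SEMISMOOTH NEWTON METHODS NEAR NONLOCAL M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton (primal-dual active set) method is studied for strictly convex quadratic problems with sign constraints on a regular $n$-dimensional set of nodes. The Schur complement on these nodes is assumed to have nonnegative row sums and to be a symmetric perturbation $M+K$ of a nonlocal matrix $M$. The off-diagonal entries of $M$ are nonpositive, bounded, and comparable to $-d(i,j)^{-n-s}$, $0<s<2$, outside a fixed near field. For every $\tau>s$, global convergence is proved if $\max_i\sum_{j\ne i}|K_{ij}|d(i,j)^\tau$ is below a threshold that depends neither on the number of nodes nor on the condition number. The iteration count is polynomial in these two quantities, and the iterates are monotone after a change of variables close to the identity. For $\tau<s$ no such threshold exists. For the symmetric crack problem of plane elasticity, discretized by square bilinear elements on a half-plane, global convergence is proved for all mesh sizes and a range of materials that includes all nonnegative Poisson ratios.

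AMS Subject Classification: 90C33, 49M15, 65K15, 74B05.

## 1. Introduction

Discretized contact and crack problems lead to quadratic programs of the form

$$\text{minimize}\quad \tfrac12u^\top Lu-f^\top u\quad\text{subject to } u\in\mathbb R^N,\ u_B\ge0. \tag{1}$$

Here $L$ is symmetric and positive definite, and $B$ collects the constrained unknowns, typically the normal displacements on a part of the boundary. If $D$ denotes the remaining indices, elimination of $u_D$ produces the symmetric positive definite Schur complement $S=L_{BB}-L_{BD}L_{DD}^{-1}L_{DB}$ and the load $\tilde f=f_B-L_{BD}L_{DD}^{-1}f_D$. Dropping the subscript $B$, we are left with the uniquely solvable system

$$Su^*+\lambda^*=\tilde f,\qquad u^*\ge0,\quad\lambda^*\le0,\quad(u^*)^\top\lambda^*=0. \tag{2}$$

Building on [12], Hintermüller, Kovtunenko and Kunisch [13] analyzed a semismooth Newton method for (2). Their main theorem [13, Thm. 3.1] states that in the M-matrix case the method converges from any initial data, with

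$$u^*\ge u^{k+1}\ge u^k\quad\text{and}\quad u^{k+1}\ge0\qquad\text{for }k\ge1. \tag{3}$$

Convergence persists for $S=M+K$, with $M$ an M-matrix, if $\|K\|_1$ is small in dependence on $M$ [13, Thm. 3.2]. Monotonicity is recovered under sign conditions on the index sets generated by the iteration [13, Thms. 3.3, 3.4]. For the Lamé system, the applicability of these results is supported in [13] by the numerical observation that $\|K\|_1/\|S\|_1$ is small and almost independent of the mesh size $h$.

This leaves a gap. A boundary Schur complement typically has a condition number of order $h^{-1}$. The bound $\|M^{-1}\|_1\|K\|_1<1$, which justifies the Neumann series in the perturbation argument, then requires $\|K\|_1/\|M\|_1=O(h)$. A perturbation of fixed relative size violates it on all fine meshes.

Some restriction on $S$ is needed, since the method can cycle for P-matrices [3] and for positive definite matrices [7]. Other sufficient conditions rest on diagonal dominance or on norm and spectral bounds [2, 14, 16, 20]. For fractional obstacle problems, convergence is obtained in [10] from a monotone discretization. The recent work [19] studies the growth of iteration counts under refinement and gives a global rate in terms of the violation of dual feasibility. The theory closest to ours is that of hidden Z-matrices [17], which include the H-matrices with positive diagonal [18], and for which a Newton-type method was analyzed by Aganagić [1]. It requires an auxiliary matrix that transforms $S$ into a matrix with nonpositive off-diagonal entries. We know of no earlier result that supplies such a matrix under perturbations of mesh-independent size.

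We obtain it from the nonlocality of $S$. On a flat $n$-dimensional boundary, the kernel of the Dirichlet-to-Neumann map decays like $d^{-n-1}$, where $d$ is the distance. We assume that $M$ has this behavior, or more generally the decay $d^{-n-s}$ with $0<s<2$, and that $S$ has nonnegative row sums. Distances are counted in mesh widths, and $K$ is measured in the $\ell_1$-norm with weight $d^\tau$.

Our main result, Theorem 3.1, shows that for $\tau>s$ the admissible size of $K$ does not depend on the mesh. For banded $K$ this replaces the relative radius $O(h^s)$ by a constant. No condition on the iterates is needed, and (3) holds up to a relative defect proportional to the size of $K$. The matrices covered need not be H-matrices and may be arbitrarily ill-conditioned. Theorem 3.2 shows that the result is false for $\tau<s$, and in particular for the unweighted norm. The case $\tau=s$ remains open.

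Section 2 states the algorithm and puts the hidden Z-matrix argument into a quantitative form. Section 3 contains the perturbation theorem and the proof that its threshold exponent is optimal. In Section 4 the theory is applied to a symmetric crack problem on a half-plane.

## 2. The algorithm and its monotonicity properties

Inequalities between vectors or matrices are understood entrywise. We write $E$ for the unit matrix, $\mathbf 1$ for the vector of ones, and $x^\pm=\max(\pm x,0)$. A *Z-matrix* has nonpositive off-diagonal entries, and an *M-matrix* is an invertible Z-matrix with nonnegative inverse. We call $S$ an *H-matrix* if its comparison matrix, with entries $|S_{ii}|$ and $-|S_{ij}|$ for $i\ne j$, is an M-matrix.

Two standard facts will be used [4, 6]. For a positive definite $S$ there is $z>0$ with $Sz>0$. A Z-matrix $H$ with $Hz>0$ for some $z>0$ is an M-matrix.

For fixed $\alpha>0$, the method of [13] takes the following form in the reduced variables.

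**Algorithm 1.**

(0) *Choose $u^0,\lambda^0\in\mathbb R^B$ and put $k=0$.*

(1) *Let $A^k=\{i\in B:u_i^k+\alpha\lambda_i^k<0\}$ and $I^k=B\setminus A^k$.*

(2) *Stop if $k\ge1$ and $A^k=A^{k-1}$.*

(3) *Solve $Su^{k+1}+\lambda^{k+1}=\tilde f$ with $u^{k+1}=0$ on $A^k$ and $\lambda^{k+1}=0$ on $I^k$.*

(4) *Increase $k$ by one and return to step 1.*

Step 3 is uniquely solvable because $S$ is positive definite. The algorithm stops only at the solution of (2), and it does so at most one step after reaching it. After termination we continue the sequence as a constant.

The next quantity measures how far $S$ is from satisfying the maximum principle.

**Definition 2.1.** *For a symmetric positive definite $S$, let*

$$\theta(S)=\max\{(S\psi)_j:\ j\in B,\ \psi\ge0,\ \psi_j=0,\ S\psi\le\mathbf 1\}.$$

The admissible $\psi$ satisfy $\psi^\top S\psi\le\mathbf 1^\top\psi$, so they form a compact set, which contains $0$. Hence $0\le\theta(S)<\infty$. Testing with small multiples of unit vectors shows that $\theta(S)=0$ exactly when $S$ is an M-matrix.

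The following theorem combines known arguments. Its monotonicity part is the hidden Z-matrix mechanism of [1, 17, 18]; see [15] for a related use of duality. The iteration bound uses the elimination argument for policy iteration from [11, 21].

**Theorem 2.1.** *Suppose that $\theta:=\theta(S)<1$, and put $\Gamma=6|B|^{1/2}\operatorname{cond}_2(S)/(1-\theta)$. There is a matrix $P\ge0$, depending only on $S$, with $\|P\|_1\le\theta$ such that the following holds for all $\tilde f$ and all initial data.*

(a) *The vectors $v^k=(E-P)^{-1}u^k$ and $v^*=(E-P)^{-1}u^*$ satisfy $v^*\ge v^{k+1}\ge v^k$ for $k\ge1$.*

(b) *For $k\ge1$,*

$$\|(u^{k+1})^-\|_1\le\|(u^{k+1}-u^k)^-\|_1\le\frac{\theta}{1-\theta}\mathbf 1^\top(u^{k+1}-u^k),$$

$$\|(u^*-u^k)^-\|_1\le\frac{\theta}{1-\theta}\mathbf 1^\top(u^*-u^k).$$

(c) *We have $(u^k,\lambda^k)=(u^*,\lambda^*)$ for all $k>|B|\,\lceil\Gamma\ln(\Gamma|B|)\rceil$.*

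*Moreover, every principal submatrix $S'$ of $S$ satisfies $\theta(S')\le\theta$.*

*Proof.* After rescaling $S$, $\tilde f$, $\lambda^k$ and $\alpha$, we may assume $\|S\|_2=1$. For fixed $j$, the maximization in Definition 2.1 is the dual of the linear program

$$\text{minimize }\mathbf 1^\top x\quad\text{subject to }x\ge0,\ (Sx)_i\ge S_{ij}\text{ for all }i\ne j.$$

By duality this program has a solution with $\mathbf 1^\top x\le\theta$, which we take as the $j$th column of $P$. Then $X=E-P$ and $SX$ are Z-matrices, $X^{-1}\ge E$, and $\|X^{-1}\|_1\le(1-\theta)^{-1}$.

For $I\subset B$, let $W_I$ consist of the rows of $S$ with index in $I$ and the rows of $E$ with index outside $I$. Then $H_I=W_IX$ is a Z-matrix with diagonal entries at most $2$. If $z>0$ and $Sz>0$, then $X^{-1}z>0$ and $H_IX^{-1}z>0$. Thus $H_I$ is an M-matrix. Block elimination gives $\|W_I^{-1}\|_2\le3\operatorname{cond}_2(S)$. Consequently

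$$H_I^{-1}\ge0,\qquad\|H_I^{-1}\|_1\le\Gamma/2,\qquad H_Ix\le2x\ \text{ for }x\ge0. \tag{4}$$

For $k\ge1$ we have $u_i^k\lambda_i^k=0$. Both factors are therefore nonnegative on $I^k$ and nonpositive on $A^k$. With $e^k=v^*-v^k$, step 3 yields

$$H_{I^k}(v^{k+1}-v^k)=r^k:=\max(\lambda^k,-u^k)\ge0\quad(k\ge1),$$

$$H_{I^k}e^{k+1}=g^k\ge0\quad(k\ge0),$$

where $g^k=-\lambda^*$ on $I^k$ and $g^k=u^*$ on $A^k$. This proves (a).

For $x\ge0$ we have $\|(Xx)^-\|_1\le\|Px\|_1\le\theta\|x\|_1$ and $\mathbf 1^\top Xx\ge(1-\theta)\|x\|_1$. We apply this to $v^{k+1}-v^k$ and to $e^k$. Since $u^{k+1}=0$ on $A^k$ and $u^k\ge0$ on $I^k$, we also have $(u^{k+1})^-\le(u^{k+1}-u^k)^-$. This proves (b).

For $I^*=\{i:\lambda_i^*=0\}$, the vector $H_{I^*}e^k$ equals $\lambda^k$ on $I^*$ and $-u^k$ elsewhere, so it is at most $r^k$. By (4), $\|e^k\|_1\le\Gamma\|v^{k+1}-v^k\|_1$. Together with (a), this gives

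$$\|e^{k+1}\|_1\le(1-1/\Gamma)\|e^k\|_1\qquad(k\ge1).$$

Let $\nu=\lceil\Gamma\ln(\Gamma|B|)\rceil$. Suppose that $g^k\neq0$, and let $g_i^k$ be its largest entry. For $l\ge k+\nu$,

$$g_i^l\le2\|e^{l+1}\|_1\le(1-1/\Gamma)^\nu\,\Gamma|B|\,g_i^k<g_i^k.$$

The entry $g_i^l$ can take only the values $-\lambda_i^*$ and $u_i^*$, one of which is zero. Hence $g_i^l=0$ for all $l\ge k+\nu$. Every $\nu$ steps thus remove a further index permanently from the support of $g^l$. It follows that $g^{|B|\nu}=0$, which implies (c).

Finally, let $\psi\ge0$ be supported in $B'\subset B$, with $S\psi\le\mathbf 1$ on $B'$. If $F=\max_i(S\psi)_i$ exceeded $1$, it would be attained at a zero of $\psi$. Definition 2.1, applied to $\psi/F$, would then give $1\le\theta$. So $S\psi\le\mathbf 1$ on all of $B$, and the last assertion follows. □

For $\theta=0$, part (b) is exactly (3). The defect in (b) cannot be removed for any other matrix. Indeed, let $S_{ij}>0$ with $i\ne j$, and take $I^0=\{i\}$. Choose $\tilde f$ such that $u^1$ is the $i$th unit vector, $\lambda_j^1=1$, and $\lambda_l^1=-1$ for $l\ne i,j$. Then $I^1=\{i,j\}$ and

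$$u_i^2-u_i^1=-S_{ij}/(S_{ii}S_{jj}-S_{ij}^2)<0.$$

The criterion also covers the classical perturbation regime. Let $S=M+K$ with a symmetric M-matrix $M$ and $\eta=\|M^{-1}\|_1\|K\|_1<1/2$. An admissible $\psi$ satisfies $\psi\le M^{-1}(\mathbf 1+|K|\psi)$, and so $\theta(S)\le\eta/(1-\eta)<1$. The task is now to bound $\theta(S)$ without using $\|M^{-1}\|$.

## 3. Global convergence results

Let $d$ be a metric on $B$ with $d(i,j)\ge1$ for $i\ne j$. We write $B_r(i)=\{l\in B:d(i,l)\le r\}$ and $\Delta=\operatorname{diam}B$.

**Definition 3.1.** *Let $n>0$, $0<s<2$ and $\Lambda,R\ge1$. A symmetric Z-matrix $M$ on $(B,d)$ belongs to the class $\mathcal M(n,s,\Lambda,R)$ if*

$$|B|\ge4\Lambda R^n,\qquad\Lambda^{-1}r^n\le|B_r(i)|\le\Lambda r^n\quad\text{for }i\in B,\ 1\le r\le\Delta, \tag{5}$$

*and the numbers $J_{ij}=-M_{ij}$, $i\ne j$, satisfy*

$$J_{ij}\le\Lambda\,d(i,j)^{-n-s}\ \text{ for all }i\ne j,\qquad J_{ij}\ge\Lambda^{-1}d(i,j)^{-n-s}\ \text{ if }d(i,j)\ge R. \tag{6}$$

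No smoothness or translation invariance of $J$ is required. In the near field $d(i,j)<R$ the entries of $M$ may vanish. This allows for the splitting used in [13], in which $K$ consists of the positive off-diagonal entries of $S$, provided these lie in the near field. We measure perturbations by

$$[K]_\tau=\max_{i\in B}\sum_{j\ne i}|K_{ij}|\,d(i,j)^\tau .$$

**Theorem 3.1.** *Let $\tau>s$. There are constants $\varepsilon,C_0>0$, depending only on $n,s,\Lambda,R,\tau$, with the following property. If $S=M+K$ is symmetric and positive definite, $S\mathbf 1\ge0$, $M\in\mathcal M(n,s,\Lambda,R)$ and $[K]_\tau\le\varepsilon$, then*

$$\theta(S)\le C_0[K]_\tau\le\tfrac12 .$$

*In particular, for $S$ and each of its principal submatrices, Algorithm 1 terminates at the solution for all loads and all initial data, and assertions* (a)–(c) *of Theorem 2.1 hold.*

The core of the proof is a growth estimate for nonnegative subsolutions. For kernels of one sign, such estimates with a tail term are obtained by truncation; see [8]. Truncation does not preserve subsolutions when $S$ has positive off-diagonal entries. We test instead with one large power of the subsolution, as in Moser's method. That a fixed power tolerates small violations of the sign structure is an idea familiar from $L^p$-dissipativity [5].

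*Proof.* We assume $\varepsilon\le1$, and $C$ denotes constants depending only on $n,s,\Lambda,R,\tau$. Sums over pairs run over ordered pairs of distinct indices. The upper bound for balls in (5) holds for all $r\ge1$. Summation over dyadic annuli therefore gives, for $r>0$,

$$\sum_{l:\,d(i,l)\ge r}d(i,l)^{-n-s}\le Cr^{-s},\qquad\sum_{l:\,0<d(i,l)\le r}d(i,l)^{2-n-s}\le Cr^{2-s}. \tag{7}$$

For $z\in\mathbb R^B$ put $\mathcal E_i(z)=\sum_{l\ne i}J_{il}(z_i-z_l)^2$ and $\mathcal E(z)=\sum_i\mathcal E_i(z)$.

(i) *A form bound for $K$.* Let $r_0=(4\Lambda^2)^{1/n}R$. For $r\ge r_0$ put $\bar r=\min(r,\Delta)$ and

$$Y(i,l,r)=\{y\in B_r(i):d(y,i)\ge R,\ d(y,l)\ge R\}.$$

By (5), $|B_r(i)|\ge\max(4\Lambda R^n,\Lambda^{-1}\bar r^{\,n})$, and at most $2\Lambda R^n$ points of this ball are excluded. Hence

$$|Y(i,l,r)|\ge\bar r^{\,n}/(2\Lambda). \tag{8}$$

For $i\ne l$ take $r=r_0d(i,l)$. The distances of each $y\in Y(i,l,r)$ from $i$ and from $l$ lie in $[R,2\bar r]$. We average the inequality $(z_i-z_l)^2\le2(z_i-z_y)^2+2(z_l-z_y)^2$ over these $y$. By (6) and (8),

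$$(z_i-z_l)^2\le C\,d(i,l)^s\big(\mathcal E_i(z)+\mathcal E_l(z)\big).$$

Since $K$ is symmetric, it follows that

$$\sum_{i,l}|K_{il}|(z_i-z_l)^2\le C[K]_\tau\,\mathcal E(z). \tag{9}$$

(ii) *Weights.* Fix $j\in B$ and $\psi\ge0$ with $\psi_j=0$ and $S\psi\le\mathbf 1$. Define

$$T=\sum_{l:\,d(l,j)\ge R}d(l,j)^{-n-s}\psi_l .$$

We shall prove that

$$\psi_l\le C_0(1+T)\,d(l,j)^\tau\qquad\text{for }l\ne j. \tag{10}$$

Fix $p\ge2$ with $s+(n+s)/p\le\min(\tau,n+s)$, and let $a=s+n/p$. A parameter $\delta\in(0,\frac12]$ will be chosen in step (iv). Until then, constants that depend on it are written $C_\delta$. Set

$$\rho_i=r_0/\delta+d(i,j),\qquad w_i=\rho_i^{-a}\psi_i,\qquad z_i=w_i^{p/2},$$

$$\varphi_i=\rho_i^{-a}w_i^{p-1},\qquad U=\sum_i\rho_i^{-s}z_i^2 .$$

Note that $\rho_i\ge1$, $|\rho_i-\rho_l|\le d(i,l)$ and $\sum_i\rho_i^{-n-s}\le C$. The definition of $U$ and Hölder's inequality give

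$$\psi_l\le U^{1/p}\rho_l^{\min(\tau,n+s)},\qquad\sum_i\varphi_i\le U^{1-1/p}\Big(\sum_i\rho_i^{-n-s}\Big)^{1/p}\le CU^{1-1/p}. \tag{11}$$

(iii) *An energy estimate.* Let $t_{il}=d(i,l)/\min(\rho_i,\rho_l)$. We call a pair *short* if $t_{il}\le1$ and *long* otherwise. Short pairs satisfy $\frac12\le\rho_i/\rho_l\le2$, and long pairs satisfy $\rho_i,\rho_l<2d(i,l)$. We have

$$(S\psi)_i=(S\mathbf 1)_i\psi_i+\sum_{l\ne i}(J_{il}-K_{il})(\psi_i-\psi_l).$$

As $S\mathbf 1\ge0$, this implies

$$\sum_{l:\,(i,l)\text{ short}}(J_{il}-K_{il})(\psi_i-\psi_l)\le1+\sum_{l:\,(i,l)\text{ long}}\big(|K_{il}|(\psi_i+\psi_l)+J_{il}\psi_l\big).$$

For long pairs, (11) gives $\psi_i+\psi_l\le CU^{1/p}d(i,l)^\tau$, and (6) gives $J_{il}\le C\rho_l^{-n-s}$. Using (11) for the indices with $d(l,j)<R$, we also find $\sum_l\rho_l^{-n-s}\psi_l\le T+CU^{1/p}$. The right-hand side above is thus at most $C(1+T+U^{1/p})$. We multiply by $\varphi_i$, sum over $i$ and symmetrize. By (11) and Young's inequality,

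$$\sum_{\text{short}}(J_{il}-K_{il})G_{il}\le C\big(U+(1+T)^p\big),\qquad G_{il}:=(\psi_i-\psi_l)(\varphi_i-\varphi_l). \tag{12}$$

For a short pair let $q=(\rho_l/\rho_i)^a$, so that $|q-1|\le Ct_{il}$ and $q^{-1}\le C$. With $G^0_{il}=(w_i-w_l)(w_i^{p-1}-w_l^{p-1})$ we have

$$G_{il}=G_{il}^0-(q-1)(w_lw_i^{p-1}-w_iw_l^{p-1})-\frac{(q-1)^2}{q}\,w_iw_l^{p-1}$$

and

$$\tfrac2p(z_i-z_l)^2\le G_{il}^0\le(z_i-z_l)^2 .$$

The lower bound is the Cauchy–Schwarz inequality for $\int_{w_l}^{w_i}t^{p/2-1}dt$. The upper bound follows from $w_lw_i^{p-1}+w_iw_l^{p-1}\ge2z_iz_l$. Furthermore,

$$|w_lw_i^{p-1}-w_iw_l^{p-1}|\le|z_i^2-z_l^2|,\qquad w_iw_l^{p-1}\le z_i^2+z_l^2 .$$

Young's inequality now gives $|G_{il}-G_{il}^0|\le\frac1p(z_i-z_l)^2+Ct_{il}^2(z_i^2+z_l^2)$. Hence

$$(J_{il}-K_{il})G_{il}\ge\big(\tfrac1pJ_{il}-2|K_{il}|\big)(z_i-z_l)^2-C(J_{il}+|K_{il}|)\,t_{il}^2(z_i^2+z_l^2). \tag{13}$$

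For short pairs, $t_{il}\le2d(i,l)/\rho_i$ and $t_{il}^2\le t_{il}^s$. By (7) and $[K]_s\le1$,

$$\sum_{l:\,(i,l)\text{ short}}(J_{il}+|K_{il}|)\,t_{il}^2\le C\rho_i^{-s},\qquad\sum_{l:\,(i,l)\text{ long}}J_{il}\le C\rho_i^{-s}.$$

So the last terms in (13) sum to at most $CU$ in modulus, and the long pairs contribute at most $CU$ to $\mathcal E(z)$. From (9), (12) and (13) we obtain

$$\mathcal E(z)\le C[K]_\tau\,\mathcal E(z)+C\big(U+(1+T)^p\big).$$

If $\varepsilon$ is small, independently of $\delta$, then

$$\mathcal E(z)\le C\big(U+(1+T)^p\big). \tag{14}$$

(iv) *A bound for $U$.* Fix $i$, and let $r=\delta\rho_i\ge r_0$ and $Y=Y(i,j,r)$. Since $\rho_i\le(r_0/\delta+1)\Delta$, we have $\rho_i\le C_\delta\bar r$. For $y\in Y$ we have $\rho_i/2\le\rho_y\le2\rho_i$ and $R\le d(y,j)\le\rho_y$. Therefore

$$\sum_{y\in Y}\psi_y\le(2\rho_i)^{n+s}T.$$

By (8), at least half of the points of $Y$ satisfy $\psi_y\le C_\delta\rho_i^sT$. As $ap=sp+n$, these points satisfy $z_y^2\le C_\delta\rho_i^{-n}T^p$. We average $z_i^2\le2(z_i-z_y)^2+2z_y^2$ over them and use $J_{iy}\ge\Lambda^{-1}\bar r^{\,-n-s}$. This gives

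$$z_i^2\le8\Lambda^2(\delta\rho_i)^s\,\mathcal E_i(z)+C_\delta\rho_i^{-n}T^p .$$

Multiplying by $\rho_i^{-s}$, summing, and inserting (14), we arrive at

$$U\le C\delta^s\big(U+(1+T)^p\big)+C_\delta T^p .$$

Now fix $\delta$ with $C\delta^s\le\frac12$. Then $U^{1/p}\le C(1+T)$. Since $\rho_l\le(r_0/\delta+1)d(l,j)$ for $l\ne j$, estimate (10) follows from (11).

(v) *Conclusion.* By $\psi_j=0$, (6) and (10),

$$(S\psi)_j=\sum_{l\ne j}(K_{jl}-J_{jl})\psi_l\le C_0[K]_\tau(1+T)-\Lambda^{-1}T .$$

We decrease $\varepsilon$ so that $C_0\varepsilon\le\min(\Lambda^{-1},\frac12)$. Then $(S\psi)_j\le C_0[K]_\tau\le\frac12$, and Theorem 2.1 applies. □

Step (v) shows the role of nonlocality. A subsolution can be large at a node where $S_{jl}$ has the wrong sign only if its tail $T$ is large, and then the far field of $M$ outweighs that entry.

Positive definiteness need not be checked separately if $M\in\mathcal M(n,s,\Lambda,R)$ is positive definite, $M\mathbf 1\ge0$, and $K$ is symmetric with $K\mathbf 1=0$. In that case $z^\top Mz\ge\frac12\mathcal E(z)$, and (9) gives $|z^\top Kz|\le C[K]_\tau\,z^\top Mz$.

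To compare with earlier criteria, let $B=(\mathbb Z/\ell\mathbb Z)^n$ with the periodic maximum distance. Let $J_{ij}=d(i,j)^{-n-s}$, except that $J_{ij}=0$ at distance $2$, and let $M\mathbf 1=\ell^{-s}\mathbf 1$. Let $K$ have zero row sums and off-diagonal entries equal to $\eta>0$ at distance $2$ and zero otherwise. For a small fixed $\eta$, Theorem 3.1 applies for all large $\ell$.

In this family $\operatorname{cond}_2(S)\to\infty$, and the comparison matrix of $S$ has row sums at most $\ell^{-s}-2\eta<0$ for large $\ell$. Thus $S$ is not an H-matrix. It follows that $S$ has no splitting $M'+K'$ with an M-matrix $M'$ and $\|M'^{-1}\|_1\|K'\|_1<1$, since its comparison matrix would then dominate the M-matrix $M'-|K'|$.

We next show that the threshold $s$ for the exponent cannot be lowered.

**Theorem 3.2.** *Let $n\in\mathbb N$ and $0<s<2$. For every sufficiently large $\ell$ there are an M-matrix $M\in\mathcal M(n,s,5^n,1)$ on $3\ell^n$ nodes and a symmetric $K$ with $K\mathbf 1=0$ such that:*

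(a) *$S=M+K$ is positive definite, $S\mathbf 1>0$ and $\|S\|_1\ge1$;*

(b) *$\|K\|_1=O(\ell^{-s})$ and $[K]_\tau=O(\ell^{\tau-s})$ for each fixed $\tau\ge0$;*

(c) *Algorithm 1 cycles for a suitable load and suitable initial data.*

*In particular, Theorem 3.1 fails for every $\tau<s$.*

*Proof.* We start from a diagonal rescaling of the cycling example in [7]:

$$Q=\begin{pmatrix}64&20&-80\\20&9&-20\\-80&-20&112\end{pmatrix},\qquad\hat f=\begin{pmatrix}8\\1\\-12\end{pmatrix}.$$

The matrix $Q$ is positive definite, and $Q\mathbf 1=(4,9,12)^\top$. For these data Algorithm 1 runs through the following cycle.

| $I^k$ | $u^{k+1}$ | $\lambda^{k+1}$ | $I^{k+1}$ |
|---|---|---|---|
| $\emptyset$ | $(0,0,0)$ | $(8,1,-12)$ | $\{1,2\}$ |
| $\{1,2\}$ | $(13/44,-6/11,0)$ | $(0,0,8/11)$ | $\{1,3\}$ |
| $\{1,3\}$ | $(-1/12,0,-1/6)$ | $(0,-2/3,0)$ | $\emptyset$ |

Let $B$ be the union of the cubes $\{1,\dots,\ell\}^n+(2a\ell,0,\dots,0)$, $a=1,2,3$, with the maximum distance. For large $\ell$, condition (5) holds with $\Lambda=5^n$ and $R=1$. Let $S_0$ have zero row sums and off-diagonal entries $-d(i,j)^{-n-s}$ within each cube and $0$ between different cubes. Define

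$$S=S_0+\ell^{-n-s}\,Q\otimes\mathbf 1\mathbf 1^\top .$$

Both summands are positive semidefinite, and the kernel of $S_0$ consists of the vectors that are constant on each cube. On these vectors $S$ acts as $\ell^{-s}Q$. This proves (a). It also proves (c), if $\tilde f=\ell^{-s}\hat f_a$ on the $a$th cube and $I^0=\emptyset$.

Finally, let $M_{ij}=-d(i,j)^{-n-s}$ for all $i\ne j$, and choose the diagonal so that $M\mathbf 1=S\mathbf 1$. Different cubes have distance at least $\ell$, so every off-diagonal entry of $K=S-M$ is $O(\ell^{-n-s})$. Since $\Delta\le5\ell$ and $K\mathbf 1=0$, (b) follows. □

For these matrices $M$, no convergence theorem based on $\|K\|_1$ or $\|K\|_2$ alone can have a radius of larger order than $\ell^{-s}$. A small value of $\|K\|_1/\|S\|_1$ is therefore not sufficient by itself. Under the assumptions of Theorem 3.1 it becomes sufficient once the entries of $K$ are weighted by their range.

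## 4. The symmetric crack problem

We consider the crack problem of [13, Sec. 4.3] in the half-plane $y>0$. Let $\kappa=(\lambda+\mu)/\mu>0$, where $\lambda$ and $\mu$ now denote the Lamé coefficients, and put $m=\kappa+1$. Nonnegative Poisson ratios correspond to $\kappa\ge1$. The elastic form is

$$b(u,u)=\int\big[m(u_{1,x}^2+u_{2,y}^2)+2(m-2)u_{1,x}u_{2,y}+(u_{1,y}+u_{2,x})^2\big]\,dx\,dy .$$

We use continuous bilinear elements on a square mesh. The form is invariant under dilations, so we may take $h=1$. The crack, which may have several components, is an arbitrary finite set $B\subset\mathbb Z$ of boundary nodes.

The Schur complement is defined by $w^\top Sw=\inf b(u,u)$. The infimum is taken over the finite element functions with square summable nodal values that satisfy $u_2=w$ on $B$ and $u_2=0$ at all other boundary nodes.

**Theorem 4.1.** *There are numbers $0<\kappa_1<\kappa_0<1$ with the following properties.*

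(a) *For $\kappa\ge\kappa_0$, the matrix $S$ is an M-matrix for every $B$.*

(b) *For $\kappa>\kappa_1$ we have $\theta(S)\le\frac12$ for every $B$. Hence Algorithm 1 converges for all mesh sizes, cracks, loads and initial data, with the properties stated in Theorem 2.1.*

(c) *There are $\kappa\in(\kappa_1,\kappa_0)$ for which $S$ is not an H-matrix whenever $B$ is a sufficiently long interval.*

*Proof.* (i) *The symbol of $S$.* The energy of a cell equals the integrand at its center plus $(m+1)|u_{xy}|^2/12$. For $0<\xi<\pi$, consider the Fourier mode with values $e^{\mathrm i\xi x}(-\mathrm iV_{l,1},V_{l,2})$ on the row $y=l$. Put

$$q=2\tan\tfrac\xi2,\quad\beta=\tfrac{m+1}3,\quad\zeta=\beta\tan^2\tfrac\xi2,\quad a_1=\sqrt{1+\zeta},\quad a_2=\sqrt{1+\zeta/m}.$$

The energy of the mode is a Hermitian form with real coefficients, so we may take $V_l\in\mathbb R^2$. With $\bar V_l=(V_l+V_{l+1})/2$ and $V_l'=V_{l+1}-V_l$, it equals $\cos^2(\xi/2)$ times

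$$\sum_{l\ge0}\big(\bar V_l^\top\mathcal A\bar V_l+V_l'^\top\mathcal BV_l'+2V_l'^\top\mathcal C\bar V_l\big), \tag{15}$$

where

$$\mathcal A=q^2\begin{pmatrix}m&0\\0&1\end{pmatrix},\qquad\mathcal B=\begin{pmatrix}a_1^2&0\\0&ma_2^2\end{pmatrix},\qquad\mathcal C=q\begin{pmatrix}0&-1\\m-2&0\end{pmatrix}.$$

Such midpoint sums can be minimized exactly like the corresponding integrals, as is known from absorbing boundary conditions [9]. Let $\sigma=a_1+ma_2$ and

$$Z=\frac q\sigma\begin{pmatrix}ma_1(a_1+a_2)&ma_2-(m-2)a_1\\ma_2-(m-2)a_1&ma_2(a_1+a_2)\end{pmatrix}.$$

The off-diagonal entries of $\mathcal C+Z$ are $-q(m-1)a_1/\sigma$ and $qm(m-1)a_2/\sigma$. From the identity

$$\sigma^2=m(a_1+a_2)^2+(m-1)^2 \tag{16}$$

one obtains $(\mathcal C+Z)^\top\mathcal B^{-1}(\mathcal C+Z)=\mathcal A$. Put $\mathcal G=\mathcal B^{-1}(\mathcal C+Z)$. Since $2V_l'^\top Z\bar V_l=V_{l+1}^\top ZV_{l+1}-V_l^\top ZV_l$, the sum (15) equals

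$$V_0^\top ZV_0+\sum_{l\ge0}(V_l'+\mathcal G\bar V_l)^\top\mathcal B\,(V_l'+\mathcal G\bar V_l).$$

The matrix $\mathcal G$ has positive trace and determinant. Hence the solutions of $V_l'+\mathcal G\bar V_l=0$ decay geometrically, and the minimum of (15) subject to $V_{0,2}=1$ is $\det Z/Z_{11}$. From (16) and

$$m(m-1)^2a_1a_2+(ma_2-(m-2)a_1)^2=\sigma\,\big(ma_2+(m-2)^2a_1\big)$$

we get $\det Z=q^2[m\zeta(a_1+a_2)+4(m-1)a_1]/\sigma$. The minimal energy of the mode is therefore

$$\hat S(\xi)=\sin\xi\;g(\zeta),\qquad g(\zeta)=\frac\zeta{a_1}+\frac{4(1-1/m)}{a_1+a_2}=\frac\zeta{a_1}+\frac{4(a_1-a_2)}\zeta .$$

By Plancherel's theorem,

$$S_{ij}=c_{|i-j|},\qquad c_k=\frac1\pi\int_0^\pi\hat S(\xi)\cos k\xi\,d\xi .$$

Here the infimum is approached by using the minimizing modes outside shrinking neighborhoods of $0$ and $\pm\pi$, and extending the boundary values by zero for the remaining frequencies. Since $\hat S>0$ on $(0,\pi)$, the matrix $S$ is positive definite.

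(ii) *The coefficients $c_k$.* In terms of $\sin(\xi/2)$ and $\cos^2(\xi/2)$, the function $\hat S$ extends smoothly to $(\xi,m)\in[0,2\pi]\times[1,\infty)$ and is even about $\pi$. It satisfies $\hat S(0)=0$ and $\hat S'(0)=2\kappa/(\kappa+1)$. Integration by parts and Fourier inversion give

$$c_k=-\frac{2\kappa}{\pi(\kappa+1)k^2}+O(k^{-3}),\qquad c_0+2\sum_{k\ge1}c_k=0, \tag{17}$$

locally uniformly in $\kappa$. Each $c_k$ is continuous in $\kappa\ge0$.

Using $ma_2\ge a_1$ and $a_2\ge1$, we find

$$g'(\zeta)=\frac{a_1^2+1}{2a_1^3}-2\Big(1-\frac1m\Big)\frac{a_1^{-1}+(ma_2)^{-1}}{(a_1+a_2)^2}>\frac1{a_1^2}-\frac4{a_1(a_1+1)^2}\ge0 .$$

Thus $\hat S(\xi)<\hat S(\pi-\xi)$ for $0<\xi<\pi/2$, and so $c_1<0$.

For $k\ge2$, the substitution $t=\tan(\xi/2)$ gives

$$c_k=\frac4\pi\operatorname{Re}\int_0^\infty t\,g(\beta t^2)\,\frac{(1+\mathrm it)^{k-2}}{(1-\mathrm it)^{k+2}}\,dt .$$

The integrand is holomorphic in the open first quadrant and is $O(|t|^{-2})$ at infinity. On the imaginary axis it has at worst an inverse square root singularity. Rotating the path to $t=\mathrm ir$ and setting $\eta=\beta r^2$, we obtain

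$$c_k=-\frac2{\pi\beta}\int_0^m\gamma_m(\eta)\,\omega_k\big(\sqrt{\eta/\beta}\big)\,d\eta,\qquad\omega_k(r)=\frac{(1-r)^{k-2}}{(1+r)^{k+2}}, \tag{18}$$

where

$$\gamma_m(\eta)=\begin{cases}\dfrac4\eta\big(\sqrt{1-\eta/m}-\sqrt{1-\eta}\big)-\dfrac\eta{\sqrt{1-\eta}},&0<\eta<1,\\[2mm]\dfrac4\eta\sqrt{1-\eta/m},&1<\eta<m.\end{cases}$$

Since $\gamma_1<0$ and $\omega_2>0$, we have $c_2>0$ for $\kappa$ near $0$.

(iii) *All $c_k$, $k\ge2$, are negative if $\kappa\ge1$.* Now $m\ge2$ and $1\le\beta<m$. On $(0,1)$ we have $\gamma_m\ge\gamma_2$, and

$$\sqrt{1-\eta}\,\gamma_2(\eta)=\frac{2}{1+\sqrt{(1-\eta/2)/(1-\eta)}}-\eta$$

is decreasing. So $\gamma_2$ changes sign once, from positive to negative. On $(0,\frac1{25}]$ we have $\gamma_2\ge1-\eta/\sqrt{1-\eta}\ge0.95$. Moreover,

$$\int_0^1\gamma_2\,d\eta=4\sqrt2-8\ln\big(1+2^{-1/2}\big)-\tfrac43>0.045>\tfrac{0.95}{25}.$$

It follows that $\int_0^\eta\gamma_m\ge0.95\min(\eta,\frac1{25})$ for $0\le\eta\le m$. The function $\omega_k$ is nonnegative and decreasing on $[0,1]$. Integration by parts and $\beta\ge1$ therefore yield

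$$\int_0^\beta\gamma_m(\eta)\,\omega_k\big(\sqrt{\eta/\beta}\big)\,d\eta\ge0.95\int_0^{1/25}\omega_k(\sqrt\eta)\,d\eta>0. \tag{19}$$

For even $k$, the rest of the integral in (18) is nonnegative, and so $c_k<0$.

For odd $k\ge3$, write $\omega_k(r)=\omega_3(r)\big(\frac{1-r}{1+r}\big)^{k-3}$. The function $r^2(1+r)^{-4}$ is a primitive of $2r\omega_3(r)$. Hence the lower bound in (19) is at least

$$0.95\cdot\tfrac{25}{1296}\big(\tfrac23\big)^{k-3}>0.018\big(\tfrac23\big)^{k-3}.$$

On the remaining range we have $1<r<\sqrt3$, because $\beta/m>\frac13$. There $\big|\frac{1-r}{1+r}\big|<\frac23$. With $t=r-1$ we also have

$$r(1+r)^5\ge32\big(1+\tfrac72t+5t^2\big)\ge250\,t .$$

The integral over $(\beta,m)$ in (18) is thus bounded in modulus by

$$\frac8{250}\Big(\frac23\Big)^{k-3}\int_1^{\sqrt3}\sqrt{1-r^2/3}\,dr\le0.016\Big(\frac23\Big)^{k-3}.$$

The last integral is below $\frac12$ by the midpoint bound for concave functions. Hence $c_k<0$ for odd $k$ as well.

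(iv) *Conclusion.* Let $\kappa_0$ be the infimum of those $\kappa>0$ for which $c_k\le0$ holds for all $k\ge1$ throughout $[\kappa,\infty)$. Step (ii) gives $\kappa_0>0$. The strict inequalities at $\kappa=1$, continuity and (17) give $\kappa_0<1$. By continuity, $c_k\le0$ for $k\ge1$ also at $\kappa_0$. A positive definite Z-matrix is an M-matrix, so (a) holds.

By (17), there are $\Lambda\ge3$ and $R\in\mathbb N$ such that, for all $\kappa$ near $\kappa_0$,

$$|c_k|\le\Lambda k^{-2}\quad(k\ge1),\qquad c_k\le-\Lambda^{-1}k^{-2}\quad(k\ge R).$$

Let $B$ be an interval with at least $4\Lambda R$ nodes, and let $K$ consist of the positive off-diagonal entries of $S$. Then $M=S-K\in\mathcal M(1,1,\Lambda,R)$, and

$$[K]_2\le2\sum_{1\le k<R}k^2c_k^+\longrightarrow0\qquad\text{as }\kappa\to\kappa_0 .$$

By (17), each row sum of $S$ is the sum of two tails $-\sum_{k\ge t}c_k$ with $t\ge1$. Such a tail is positive for $t\ge R$. For $t<R$ it is at least $\Lambda^{-1}R^{-2}-\sum_{1\le k<R}c_k^+$, which is positive for $\kappa$ near $\kappa_0$.

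Theorem 3.1 with $\tau=2$ therefore gives $\theta(S)\le\frac12$ for all $\kappa$ in an interval $(\kappa_1,\kappa_0]$ that does not depend on $B$. Every finite crack lies in a long interval, so the last assertion of Theorem 2.1 extends this bound to all $B$. Together with (a), this proves (b).

By the definition of $\kappa_0$, there are $\kappa\in(\kappa_1,\kappa_0)$ and $k\ge1$ with $c_k>0$. For an interval $B$, (17) gives $\mathbf 1^\top S\mathbf 1=O(\ln|B|)$. The sum of all entries of the comparison matrix is thus at most $O(\ln|B|)-4c_k(|B|-k)$, which is negative for large $|B|$. A symmetric M-matrix is positive definite, so (c) follows. □

Theorem 4.1 concerns the half-plane and bilinear elements. We have not verified the hypotheses of Theorem 3.1 for the linear elements on bounded rectangles used in the computations of [13], where the corners may affect (6). For any given mesh, however, $\theta(S)$ can be computed from $|B|$ linear programs. If it is less than one, Theorem 2.1 guarantees convergence on that mesh for every load and every initialization.
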